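# What a Larger Dictionary Buys: Exact Regret Rates for K Shared Models in Online Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated model selection and fine-tuning, a server keeps adapting a dictionary of $K$ models, and each of $N$ clients predicts with one of them for $T$ rounds. Existing guarantees compare a client with the $K$ stored models, or compare the population average with an arbitrary model. This paper asks how many individual clients can regret not having used any single alternative model. An algorithm is given under which, for every alternative, fewer than $\delta N$ clients have regret above $(1-\delta)^KT+\tilde O(\sqrt T)$. The bound holds for adversarial, unrelated data streams and does not depend on $N$. The coefficient $(1-\delta)^K$ is proved optimal for every $K$ and $\delta$. Consequently, order $(\ln T)/\delta$ shared models are necessary and sufficient for these clients to match the regret rate of private models. The optimal coefficient for the average regret of a coalition is also determined, and it decays only as $1/K$.

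## 1 Introduction

A service with many clients usually maintains only a few models. Ghari & Shen (2024) formalized the online version of this situation: a server stores and fine-tunes $K$ models, while memory-limited clients select among them to predict on non-stationary streams. Their algorithm, OFMS-FT, has two guarantees. Each client competes with the best of the $K$ stored models, and each stored model competes with its best parameter on average over the clients.

A large dictionary is meant to accommodate clients with different needs, but neither guarantee measures this benefit. Both bounds get worse as $K$ grows, and both can hold while nearly half of the clients would be far better off with one model that the server never offers. No algorithm can give every client its own favorite when $K\ll N$. It may still be possible to prevent a large group from agreeing on a better model. This leads to the question studied here: *With $K$ shared models, how much regret can a $\delta$ fraction of the clients be forced to have against a common alternative?*

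The answer is $(1-\delta)^KT$, up to lower-order terms. The upper bound is attained by an algorithm called **r**anked **d**ictionary **s**ampling (RDS), which draws the dictionary from a single distribution and assigns the draws to clients according to their past regret. The matching lower bound holds even with full feedback, linear losses and data fixed in advance. Thus no fixed dictionary size gives sub-linear regret, but each added model multiplies the unavoidable regret by $1-\delta$.

A group may instead be judged by its average regret. The optimal coefficient is then the same for $K\le1/\delta$, but it is about $(1-\delta)/(e\delta K)$ for large $K$. The exponential decay therefore cannot be obtained by controlling averages over groups.

## 2 Problem Statement

Let $\Theta$ be the pool of models that the server may place in the dictionary, such as all parameter values of a common architecture. Client $i$ has at round $t$ the loss function $\ell_{i,t}(\theta)=\mathcal L(f(\mathbf x_{i,t};\theta),y_{i,t})$. Each round proceeds as follows.

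1. The environment fixes $\ell_{1,t},\dots,\ell_{N,t}$ without revealing them. They may depend on all earlier rounds.
2. The server chooses a dictionary $\theta_{1,t},\dots,\theta_{K,t}\in\Theta$. An index $I_{i,t}\in[K]$ is selected for each client, which predicts with that model.
3. The server receives estimates $\hat\ell_{i,t}:\Theta\to[0,H]$ of the losses, where $H\ge1$.

The regret of client $i$ against an alternative $\theta\in\Theta$ is
$$R_i(\theta)=\sum_{t=1}^T\big(\ell_{i,t}(\theta_{I_{i,t},t})-\ell_{i,t}(\theta)\big).$$
For $\delta\in(0,1)$, define the *quantile regret* and the *coalition regret* by
$$\mathcal Q_\delta=\sup_{\theta}\max_{|A|\ge\delta N}\ \min_{i\in A}R_i(\theta),\qquad \mathcal C_\delta=\sup_{\theta}\max_{|A|\ge\delta N}\ \frac1{|A|}\sum_{i\in A}R_i(\theta),\tag{1}$$
where $A$ ranges over sets of clients. Thus $\mathcal Q_\delta\le r$ means that, for every $\theta$, fewer than $\delta N$ clients have $R_i(\theta)>r$. Clearly $\mathcal Q_\delta\le\mathcal C_\delta$. Throughout, $\rho=1-\delta$.

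The exceptional clients must be allowed to depend on $\theta$. If $\Theta=[N]$ and $\ell_{i,t}(\theta)=\mathbf 1\{\theta\ne i\}$, at most $K$ clients avoid a loss in each round. All but $2K$ clients then have regret at least $T/2$ against their own best model.

Fine-tuning every model for the population does not control (1). Take $\Theta=[0,1]$ and $\delta<1/2$, and give $\delta N$ clients the loss $1-\theta$ and the others the loss $\theta$. The server regret of Ghari & Shen (2024) for model $k$ is then $\mathcal S_{k,T}=(1-2\delta)\sum_t\theta_{k,t}$. Comparing the minority with $\theta=1$ gives
$$\mathcal Q_\delta\ge T-\frac{1}{1-2\delta}\sum_{k=1}^K\mathcal S_{k,T}.\tag{2}$$
Sub-linear server regret for all $K$ models therefore forces $\mathcal Q_\delta=T-o(T)$.

## 3 Ranked Dictionary Sampling

This section describes RDS for a finite pool. The server keeps a *slack* $U_i(\theta)$ for every client and model. It starts at a value $r$ specified below and estimates $r$ minus the regret accumulated against $\theta$. Given a failure probability $\beta\in(0,1)$, set
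$$\sigma=H\sqrt{T\ln\frac{4|\Theta|}{\beta}},\qquad s=H\sqrt T,\qquad \eta=\frac1H\sqrt{\frac{8\ln|\Theta|}{T}},\qquad L=r+HT+s .$$

### 3.1 Online Dictionary Update

Slack is evaluated by a family $\mathcal W$ of *scores*. Each $w\in\mathcal W$ determines a nondecreasing 1-Lipschitz function $\psi_w$ on $[-L,L]$ and a price $P(w)$. There is one family for each objective in (1).

**Quantile scores.** Fix $\lambda\in[\rho,1)$. Put $c(x)=\int_0^x\max\{1,v^{1/(K-1)}/\lambda\}\,dv$ for $K\ge2$, and $c(x)=x$ for $K=1$. Let $\mathcal W$ consist of the nonincreasing functions $w:[0,L]\to[0,1]$, extended by $w(u)=w(0)$ for $u<0$. Define
$$\psi_w(u)=\int_0^uw(v)\,dv,\qquad P(w)=\int_0^Lc(w(v))\,dv,\qquad r=\lambda^KT+\frac{6\sigma}{\gamma}.$$
Here $\gamma=1-\rho\,c(1)$. Since $c(1)=(K-1+\lambda^K)/(K\lambda)$,
$$\gamma=\Big(1-\frac\rho\lambda\Big)+\frac\rho\lambda\cdot\frac{1-\lambda^K}{K}\in(0,1].\tag{3}$$

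**Coalition scores.** Let $\mathcal W=[-L,L]$, $\psi_w(u)=\min\{u,w\}$, $P(w)=w$ and $r=0$.

For either family, write $\bar\psi_w(u)=\mathbb E\,\psi_w(u+\xi)$ with $\xi$ uniform on $[0,s]$. Consider
$$\Lambda_U(\pi,\mathbf z;\mathbf w)=\frac1N\sum_{i=1}^N\Big[\sum_\theta\pi(\theta)\bar\psi_{w_i}(U_i(\theta))-z_iP(w_i)\Big]+\frac1\eta\sum_\theta\pi(\theta)\ln\big(|\Theta|\pi(\theta)\big).\tag{4}$$
This is minimized over distributions $\pi$ on $\Theta$ and vectors $\mathbf z\in[0,1]^N$ with mean $\rho$. It is maximized over $\mathbf w\in\mathcal W^N$. Informally, $\pi$ describes the most threatening alternative, and $1-z_i$ is the degree to which client $i$ belongs to the group that prefers it.

A saddle point exists (Appendix A), and its value is denoted by $\Psi(U)$. The dictionary consists of $K$ independent draws from the saddle-point distribution $\pi$.

### 3.2 Online Model Selection

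Fix a client and omit its index from $U_i$, $z_i$ and $w_i$. Draw $\vartheta\sim\pi$ independently of $\xi$, and define
$$V=U(\vartheta)+\xi,\qquad F(u)=\Pr[V>u],\qquad Y=F(V).$$
Since $V$ has a density, the *rank* $Y$ is uniform on $[0,1]$. A high rank indicates a model against which the client has little slack.

With quantile scores, put $a=w(0)$. If $a=0$ or $z=0$, let $p=\pi$. Otherwise let
$$q(y)=\min\{a,(\lambda y/z)^{K-1}\},\qquad p(\theta)=\frac{\mathbb E[q(Y)\mathbf 1\{\vartheta=\theta\}]}{\int_0^1q(y)\,dy}.\tag{5}$$
The client is assigned one of the $K$ draws in such a way that its model has law $p$. Lemma 4 shows that this is possible.

With coalition scores, attach an independent copy $\xi_k$ of $\xi$ to each draw. The client is assigned the first draw with $U(\theta_{k,t})+\xi_k<w$, or the first draw if there is none. Again $p$ denotes the law of its model.

> **Algorithm 1: RDS**
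>
> Initialize $U_i(\theta)=r$ for all $i$ and $\theta$. For $t=1,\dots,T$:
> 1. Find a saddle point $(\pi,\mathbf z;\mathbf w)$ of (4).
> 2. Draw $\theta_{1,t},\dots,\theta_{K,t}$ independently from $\pi$.
> 3. Send each client $i$ one of these models, with law $p_i$ as in Section 3.2.
> 4. Receive the estimates and update $U_i(\theta)\leftarrow U_i(\theta)+\hat\ell_{i,t}(\theta)-\langle p_i,\hat\ell_{i,t}\rangle$.

## 4 Regret Analysis

Let $\mathbb E_t$ denote expectation given the earlier rounds and the losses of round $t$. The upper bounds use three assumptions.

**(a1)** All losses lie in $[0,1]$.

**(a2)** The pool is finite, with $|\Theta|\ge2$.

**(a3)** The estimates lie in $[0,H]$ and satisfy $\mathbb E_t[\hat\ell_{i,t}(\theta)]=\ell_{i,t}(\theta)$.

Define
$$\kappa=\begin{cases}(1-\delta)^K,&K\le1/\delta,\\[2pt] \dfrac{1-\delta}{\delta K}\Big(1-\dfrac1K\Big)^{K-1},&K>1/\delta.\end{cases}$$

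**Theorem 1.** *Assume (a1)–(a3). With quantile scores, RDS satisfies, with probability at least $1-\beta$,*
$$\mathcal Q_\delta\le\lambda^KT+7\sigma/\gamma.\tag{6}$$
*With coalition scores, it satisfies, with probability at least $1-\beta$,*
$$\mathcal C_\delta\le\kappa T+7\sigma/\delta.\tag{7}$$

*Proof.* See Appendix A. ∎

Take $\lambda=\rho$. Since $\rho^K\le1/(1+\delta K)$, equation (3) gives $1/\gamma\le K+1/\delta$, and so
$$\mathcal Q_\delta\le(1-\delta)^KT+7\Big(K+\frac1\delta\Big)H\sqrt{T\ln\frac{4|\Theta|}\beta}.\tag{8}$$
Neither leading coefficient can be improved.

**Theorem 2.** *Fix $K\ge1$ and $\delta,\varepsilon\in(0,1)$, and let*
$$\Theta=[n]^J,\qquad n=\Big\lceil\frac{3K}{\varepsilon\rho^K}\Big\rceil,\qquad J=\Big\lceil\frac{216K}{\varepsilon^3\rho^{K+1}}\Big\rceil .$$
*For every $T\ge J$ and $N\ge N_0(K,\delta,\varepsilon)$, there is a distribution over $\{0,1\}$-valued loss sequences, drawn before the first round, under which every algorithm with full feedback has*
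$$\mathbb E\,\mathcal Q_\delta\ge(1-\varepsilon)(1-\delta)^KT.$$
*Likewise, for a suitable finite pool and all sufficiently large $N$ and $T$, there is such a distribution forcing $\mathbb E\,\mathcal C_\delta\ge(1-\varepsilon)\kappa T$. Both statements remain true if the pool is enlarged to the simplex over $\Theta$ and the losses are extended linearly.*

*Proof.* See Appendix B. ∎

Using $\beta=1/T$ in Theorem 1, the two theorems give
$$\sup_{\Theta\text{ finite},\,N}\ \limsup_{T\to\infty}\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\frac{\mathbb E\,\mathcal Q_\delta}{T}=(1-\delta)^K,$$
and the same expression for $\mathcal C_\delta$ equals $\kappa$. For $\delta=0.1$, the values are as follows.

| $K$ | 1 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Quantile regret per round | 0.9 | 0.349 | 0.122 | 0.0052 | 0.000027 |
| Coalition regret per round | 0.9 | 0.349 | 0.170 | 0.067 | 0.033 |

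A client running exponential weights with a private model has regret $O(\sqrt{T\ln|\Theta|})$. The next result determines how many shared models reach that rate.

**Corollary 3.** *Fix $\delta\le1/2$. If $K\ge(\ln T)/\delta$, RDS achieves $\mathcal Q_\delta\le15\sigma/\delta$ with probability at least $1-\beta$, for every $N$. If $K\le(\ln T)/(8\delta)$ and $T$ is large, there is an instance with $\sqrt{T\ln|\Theta|}=O(T^{5/8}\ln T)$ on which every algorithm has $\mathbb E\,\mathcal Q_\delta\ge T^{3/4}/2$.*

*Proof.* For the first claim, take $\lambda=1-\delta/2$ in (6). Then $\lambda^KT\le\sqrt T$ and $\gamma\ge\delta/2$. For the second, $\rho^K\ge e^{-2\delta K}\ge T^{-1/4}$. Theorem 2 with $\varepsilon=1/2$ applies, with $J=O(T^{1/4}\ln T)$ and $\ln n=O(\ln T)$. ∎

**Continuous Parameters.** Suppose that $\Theta\subset\mathbb R^d$, that $\|\theta\|^2\le R$ on $\Theta$, and that the losses are $G$-Lipschitz. Run RDS on a $1/(GT)$-net of $\Theta$. Rounding an alternative to the net changes each regret by at most 1. Theorem 1 therefore holds with $|\Theta|$ replaced by $(1+2G\sqrt R\,T)^d$ and with 1 added to the bounds. Convexity is not needed, and the last sentence of Theorem 2 shows that it does not improve the coefficients.

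**Memory and Bandwidth.** A client stores one model for prediction. If all clients upload their samples, then $H=1$. If only one of $\alpha$ fixed groups, chosen uniformly, may upload in each round, importance weighting gives $H=\alpha$.

Samples can also stay on the devices. Each client in the chosen group downloads one additional, uniformly random probe model and reports only its loss. This gives (a3) with $H=\alpha|\Theta|$. For a finite pool, two stored models and occasional scalar reports thus suffice for the optimal coefficients.

**Challenges of Obtaining (8).** The number of clients whose regret exceeds a threshold is a nonconvex quantity. Its usual convex relaxation is $\mathcal C_\delta$, which by Theorem 2 cannot decay faster than $1/K$. Quantile scores instead protect a client at many levels of slack at once. This asks different clients to use different distributions, although all of them must be served from the same $K$ draws. The price $c$ resolves the conflict. It makes the optimal slope at rank $y$ a truncated multiple of $y^{K-1}$, and $Ky^{K-1}$ is the density of the highest of $K$ independent ranks.

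## 5 Related Works and Discussions

**Online Federated Learning.** The setting comes from Ghari & Shen (2024), whose server objective conflicts with (1) by (2). Patel et al. (2023) and Li et al. (2024) bound regret summed over all clients. Since $R_i(\theta)\ge-T$, a sub-linear bound of that kind implies $\mathcal Q_\delta\le\min\{1,\rho/\delta\}T+o(T)$. This is vacuous for $\delta\le1/2$ and does not improve with $K$. Bound (8) has a smaller coefficient for every $\delta$, already when $K=1$.

**Committee Selection.** The closest earlier problem is static. Elkind et al. (2015) asked for $K$ candidates such that fewer than a $\delta$ fraction of voters prefer any one outsider to all of them. Building on the stable lotteries of Cheng et al. (2020), Jiang et al. (2020) obtained results implying that $K=O(1/\delta)$ suffices. Charikar et al. (2025) improved the constant. Cai & Zheng (2026) showed that $K$ independent draws from a single distribution achieve the optimal win rate $K/(K+1)$.

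Three ideas used here come from that literature: sampling from the opponent's distribution, measuring candidates by rank, and letting the opponent choose a fraction of the voters. Those results concern fixed preferences and do not bound cumulative losses that change adversarially. Corollary 3 shows that such change costs an unavoidable factor of $\ln T$ in the number of models.

**Online Learning with Several Choices.** Bubeck et al. (2021), Falck & Orton (2022) and Bhaskara et al. (2023) study a learner that proposes several actions and pays the smallest current loss. Here each client commits to one model before its loss is revealed, and the objective is a quantile over many streams.

**Techniques.** The entropy term in (4) gives exponential weights (Cesa-Bianchi & Lugosi, 2006). Coalition scores follow the variational formula for conditional value-at-risk of Rockafellar & Uryasev (2000). Lemma 4 uses the coupling theorem of Strassen (1965), and its condition parallels that of Border (1991). The gradual revelation of a hidden model in Appendix B follows the mistake-tree idea of Littlestone (1988).

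## 6 Conclusion

This paper determined the worst-case value of a larger dictionary in online federated model selection and fine-tuning. With $K$ shared models, the optimal per-round regret is $(1-\delta)^K$ for the $\delta$-quantile of clients and $\kappa$ for the average of a coalition. The results are information-theoretic: RDS takes $\delta$ as input, stores $N|\Theta|$ slacks and solves a saddle-point problem in each round. An efficient version for high-dimensional pools remains open, as does the best dependence of the $\sqrt T$ term on $K$ and $\delta$.

## A Proof of Theorem 1

A continuous convex-concave function on a product of compact convex sets has a saddle point (Sion, 1958). The function (4) is convex in $(\pi,\mathbf z)$. It is concave in $\mathbf w$, because in both families $\psi_w(u)$ is concave and $P(w)$ is convex in $w$.

Compactness and continuity are clear for coalition scores. For quantile scores, $\mathcal W$ is compact under pointwise convergence. Riemann sums approximate the integrals of bounded monotone functions uniformly, so $P(w)$ and $\psi_w(u)$ are continuous in $w$. So is $\bar\psi_w(u)$, since all $\psi_w$ are 1-Lipschitz. Hence a saddle point exists. At any saddle point, each $w_i$ maximizes
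$$\Gamma(w)=\mathbb E\,\psi_w(V)-z_iP(w),$$
where $V$ is the variable of Section 3.2 for client $i$.

The proof uses three lemmas. They show that the assignment exists, bound its effect for one client, and bound the change of $\Psi$ in one round.

**Lemma 4.** *For $p$ in (5), there is a randomized rule that selects one of $K$ independent draws from $\pi$ so that the selected model has law $p$.*

*Proof.* By the finite form of Strassen's theorem, equivalently max-flow min-cut, such a rule exists if every set $\mathcal T$ of $K$-tuples satisfies $\pi^{\otimes K}(\mathcal T)\le p(B)$, where $B$ is the set of models occurring in $\mathcal T$. Since $\mathcal T\subseteq B^K$, it suffices to prove $p(B)\ge\pi(B)^K$ for all $B\subseteq\Theta$.

Put $x=\pi(B)$. The rank $Y$ is uniform, $q$ is nondecreasing, and $q(xy)\ge x^{K-1}q(y)$. Therefore
$$\mathbb E[q(Y)\mathbf 1\{\vartheta\in B\}]\ge\int_0^xq(y)\,dy=x\int_0^1q(xy)\,dy\ge x^K\int_0^1q(y)\,dy.\qquad∎$$

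For quantile scores, define
$$\phi(z)=\lambda^{K-1}z(1-z^K)/K.$$
For coalition scores, let $\phi$ be the least concave majorant of $(1-z)z^K$ on $[0,1]$. In both cases $\phi$ is concave and nonnegative.

**Lemma 5.** *For each client and every $\ell:\Theta\to[0,1]$,*
$$\mathbb E\big[\psi_w'(V)\big(\ell(\vartheta)-\langle p,\ell\rangle\big)\big]\ge-\phi(z).\tag{9}$$

*Proof.* Consider quantile scores first. Here $\psi'_w(V)=w(V)$ almost surely. With $a=w(0)$ and $V_-=\max\{-V,0\}$,
$$\Gamma(w)=\int_0^L\big[w(u)F(u)-z\,c(w(u))\big]du-a\,\mathbb EV_-.\tag{10}$$
If $a=0$, then $w\equiv0$. If $z=0$, comparison with the constant function $a$ shows that $w(V)=a$ almost surely. In both cases $p=\pi$ and the left side of (9) is zero. Assume now that $a,z>0$.

*Step 1: the form of the maximizer.* For $y\in[0,1]$, the function $x\mapsto xy-zc(x)$ on $[0,a]$ is maximized at $q(y)\mathbf 1\{y>z\}$. The maximizer is unique if $y\ne z$. Both facts follow from the sign of the derivative $y-zc'(x)$.

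Set $w^\circ(u)=q(F(u))\mathbf 1\{F(u)>z\}$ on $[0,L]$. This function belongs to $\mathcal W$, has $w^\circ(0)\le a$, and maximizes the integrand of (10) over $[0,a]$ at every $u$. Since $w$ also takes values in $[0,a]$ and $\Gamma(w)\ge\Gamma(w^\circ)$, two conclusions follow.

- $w(u)=w^\circ(u)$ for almost every $u\in[0,L]$ with $F(u)\ne z$.
- If $\Pr[V<0]>0$, then $w^\circ(0)=a$. In that case $V<0$ implies $Y\ge F(0)$, and hence $q(Y)\mathbf 1\{Y>z\}=a=w(V)$.

Because $V$ has a density and $\Pr[Y=z]=0$, these give
$$w(V)=q(Y)\mathbf 1\{Y>z\}\quad\text{almost surely}.$$

*Step 2: the bound.* Put
$$m_0=\int_0^zq,\quad m_1=\int_z^1q,\quad e_0=\mathbb E[q(Y)\ell(\vartheta)\mathbf 1\{Y\le z\}],\quad e_1=\mathbb E[q(Y)\ell(\vartheta)\mathbf 1\{Y>z\}].$$
Then $e_0\le m_0$ and $e_1\ge0$. By Step 1 and (5), the left side of (9) equals
$$e_1-m_1\frac{e_0+e_1}{m_0+m_1}=\frac{m_0e_1-m_1e_0}{m_0+m_1}\ge-\frac{m_0m_1}{m_0+m_1}.$$
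The fraction $m_0m_1/(m_0+m_1)$ is nondecreasing in both arguments. With $b=(\lambda/z)^{K-1}/K$, equation (5) gives $m_0\le bz^K$ and $m_1\le b(1-z^K)$. The fraction is therefore at most $bz^K(1-z^K)=\phi(z)$.

Now consider coalition scores. The derivative $\Gamma'(w)=F(w)-z$ is continuous, nonnegative at $-L$ and nonpositive at $L$. Every maximizer thus has $F(w)=z$. Also $\psi'_w(V)=\mathbf 1\{V<w\}$ almost surely. If $z\in\{0,1\}$, the left side of (9) is zero.

Otherwise let $\bar e_1$ and $\bar e_0$ be the conditional means of $\ell(\vartheta)$ given $V<w$ and $V\ge w$. The selection rule gives $\langle p,\ell\rangle=(1-z^K)\bar e_1+z^K\bar e_0$. The left side of (9) is then $(1-z)z^K(\bar e_1-\bar e_0)\ge-\phi(z)$. ∎

**Lemma 6.** *Let $U$ and $U'=U+\Delta$ be the slacks before and after round $t$, and let $(\pi,\mathbf z;\mathbf w)$ be the saddle point used in that round. Then*
$$\Psi(U')\ge\Psi(U)+M_t-\frac{H^2}{2s}-\frac{\eta H^2}8,\qquad M_t=\frac1N\sum_{i,\theta}\pi(\theta)\bar\psi'_{w_i}(U_i(\theta))\Delta_i(\theta).$$
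*Moreover, $|M_t|\le H$ and $\mathbb E_tM_t\ge-\phi(\rho)$.*

*Proof.* Let $\Phi(\theta)=\frac1N\sum_i\bar\psi_{w_i}(U_i(\theta))$, and define $\Phi^+$ in the same way from $U'$ and the same $\mathbf w$. For fixed $\mathbf w$, the minimizations over $\pi$ and $\mathbf z$ in (4) separate. The one over $\mathbf z$ does not involve the slacks. The one over $\pi$ has value $-\eta^{-1}\ln\big(|\Theta|^{-1}\sum_\theta e^{-\eta\Phi(\theta)}\big)$, attained only at $\pi\propto e^{-\eta\Phi}$.

Since $\mathbf w$ is optimal for $U$ and feasible for $U'$,
$$\Psi(U')-\Psi(U)\ge-\frac1\eta\ln\sum_\theta\pi(\theta)e^{-\eta(\Phi^+(\theta)-\Phi(\theta))}.$$
Each $\Delta_i$ takes values in $[-\langle p_i,\hat\ell_{i,t}\rangle,\ H-\langle p_i,\hat\ell_{i,t}\rangle]$, an interval containing zero. Each $\bar\psi_{w_i}$ is nondecreasing and 1-Lipschitz, so $\Phi^+-\Phi$ takes values in an interval of length $H$. By Hoeffding's lemma, the right side is at least $\langle\pi,\Phi^+-\Phi\rangle-\eta H^2/8$.

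The derivative $\bar\psi'_w(u)=(\psi_w(u+s)-\psi_w(u))/s$ lies in $[0,1]$. It is $1/s$-Lipschitz because $0\le\psi_w'\le1$. Taylor's inequality now gives $\langle\pi,\Phi^+-\Phi\rangle\ge M_t-H^2/(2s)$, and also $|M_t|\le H$.

Finally, $\bar\psi'_w(u)=\mathbb E\,\psi'_w(u+\xi)$, and the saddle point and all $p_i$ are determined by earlier rounds. Assumption (a3), Lemma 5 and concavity of $\phi$ give $\mathbb E_tM_t\ge-\frac1N\sum_i\phi(z_i)\ge-\phi(\rho)$. ∎

**Summing over rounds.** Let $U^0$ and $U^T$ be the initial and final slacks. Write
$$U^T_i(\theta)=r-R_i(\theta)+D_i(\theta),\qquad \bar D(\theta)=\frac1N\sum_i\max\{D_i(\theta),0\}.$$
The increment of $D_i(\theta)$ in round $t$ is $\Delta_i(\theta)+\ell_{i,t}(\theta_{I_{i,t},t})-\ell_{i,t}(\theta)$. It has absolute value at most $2H$. Its conditional mean is zero, by (a3) and because the assigned model has law $p_i$.

For $x>0$, Hoeffding's lemma gives $\mathbb Ee^{xD_i(\theta)}\le e^{2x^2H^2T}$. Jensen's inequality over clients then gives $\mathbb Ee^{x\bar D(\theta)}\le2e^{2x^2H^2T}$. A Chernoff bound and a union bound over $\theta$ show that $\max_\theta\bar D(\theta)\le\sqrt8\,\sigma$ with probability at least $1-\beta/2$.

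By the Azuma–Hoeffding inequality, $\sum_tM_t\ge-T\phi(\rho)-\sqrt2\,\sigma$ with probability at least $1-\beta/2$. The choices of $s$ and $\eta$ give
$$\frac{TH^2}{2s}\le\frac\sigma2,\qquad\frac{\eta H^2T}8+\frac{\ln|\Theta|}\eta\le\frac\sigma{\sqrt2}.$$
Sum Lemma 6 over $t$ and use $\sqrt8+\sqrt2+\frac12+\frac1{\sqrt2}<6$. With probability at least $1-\beta$, every $\theta$ satisfies
$$\Psi(U^T)-\frac{\ln|\Theta|}\eta-\bar D(\theta)>\Psi(U^0)-T\phi(\rho)-6\sigma.\tag{11}$$

Work on this event. Given $\theta$ and a set $A$ with $|A|\ge\delta N$, the value $\Psi(U^T)$ will be bounded above using the feasible point
$$\pi=\text{point mass at }\theta,\qquad z_i=1-\frac{\delta N}{|A|}\mathbf 1\{i\in A\}.\tag{12}$$
Its entropy term in (4) equals $(\ln|\Theta|)/\eta$.

**Proof of (6).** Taking every $w_i$ equal to 1 on $[0,r]$ and 0 afterwards gives $\Psi(U^0)\ge r-\rho rc(1)=\gamma r$. Also,
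$$\gamma\lambda^K-\phi(\rho)=\frac{\lambda^{K-1}}K\big[K(\lambda-\rho)-\rho(\lambda^K-\rho^K)\big]\ge0,$$
because $\lambda^K-\rho^K\le K(\lambda-\rho)$. By the choice of $r$, the right side of (11) is nonnegative.

Suppose that $R_i(\theta)\ge r+s$ for all $i\in A$, and evaluate (4) at (12) for an arbitrary $\mathbf w$.

- For $i\notin A$, the bracket is at most $\int_0^Lw_i-P(w_i)\le0$, since $c(x)\ge x$.
- For $i\in A$, one has $U_i^T(\theta)+\xi\le D_i(\theta)$, so the bracket is at most $\max\{D_i(\theta),0\}$.

The left side of (11) is then at most zero, a contradiction. Hence $\mathcal Q_\delta<r+s\le\lambda^KT+7\sigma/\gamma$.

**Proof of (7).** Taking every $w_i=0$ gives $\Psi(U^0)\ge0$. The function $(1-z)z^K$ is concave on $[1-1/K,1]$, and its ratio to $z$ is largest at $z=1-1/K$. Its least concave majorant is therefore linear up to that point and equal to the function afterwards. It follows that $\phi(\rho)=\delta\kappa$.

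Evaluate (4) at (12) and use $\min\{u,w\}-zw\le(1-z)u$. The left side of (11) is then at most
$$\delta s-\frac\delta{|A|}\sum_{i\in A}R_i(\theta).$$
Thus $\frac1{|A|}\sum_{i\in A}R_i(\theta)\le\kappa T+6\sigma/\delta+s\le\kappa T+7\sigma/\delta$ for all $\theta$ and $A$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Each model will suit slightly more than a $\delta$ fraction of the clients, almost independently across models. The environment repeatedly discards most models, so the server must keep offering new ones. Set
$$\tau=\frac{\varepsilon\rho^K}3,\qquad g=\frac{\varepsilon\rho}{3K},\qquad\nu=\rho-g,\qquad\zeta=\frac{\tau^2g}{12},\qquad N_0=\frac{K\ln|\Theta|+1}{\zeta^2}.$$
Then $\nu^K\ge\rho^K-\tau$ by Bernoulli's inequality. The definitions of $n$ and $J$ give $K/n\le\tau$ and $2\rho^K/J\le\tau^2g/4$.

**Lemma 7.** *For $N\ge N_0$, there are bits $b_i(\theta)$ such that every nonempty $S\subseteq\Theta$ with $|S|\le2K$ satisfies*
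$$\Big|\frac1N\sum_ib_i(S)-\nu^{|S|}\Big|\le\zeta,\qquad\text{where }b_i(S)=\prod_{\theta\in S}b_i(\theta).$$

*Proof.* Draw independent bits with mean $\nu$. By Hoeffding's inequality and a union bound, the probability of failure is at most $2|\Theta|^{2K}e^{-2N\zeta^2}<1$. ∎

**The losses.** Fix such bits and draw $\theta^*$ uniformly from $\Theta=[n]^J$. For $1\le j\le J+1$, let $\Theta_j$ be the set of models that agree with $\theta^*$ in the first $j-1$ coordinates. Split the rounds into $J$ consecutive phases of length at most $2T/J$. In phase $j$, set
$$\ell_{i,t}(\theta)=\begin{cases}b_i(\theta),&\theta\in\Theta_j,\\1,&\theta\notin\Theta_j.\end{cases}$$

**The loss of a client.** It suffices to treat the simplex version, in which slot $k$ holds a distribution $\mu_{k,t}$ on $\Theta$. Whichever slot client $i$ uses, its loss is at least
$$\min_k\langle\mu_{k,t},\ell_{i,t}\rangle\ge\prod_k\langle\mu_{k,t},\ell_{i,t}\rangle=\mathbb E_{(\theta_1,\dots,\theta_K)\sim\mu_t}\prod_k\ell_{i,t}(\theta_k),\tag{13}$$
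where $\mu_t=\mu_{1,t}\otimes\dots\otimes\mu_{K,t}$.

Call a tuple in phase $j$ *lucky* if one of its entries lies in $\Theta_{j+1}$. Let $h$ be the $\mu_t$-probability of a lucky tuple, averaged over all rounds. The losses through phase $j$ do not depend on coordinate $j$ of $\theta^*$, so $\mathbb Eh\le K/n\le\tau$.

To each tuple in phase $j$, assign a $K$-element set $S\subseteq\Theta_j\setminus\Theta_{j+1}$ containing all entries of the tuple that lie in this difference. This is possible because the difference has at least $n-1\ge K$ elements. For a tuple that is not lucky, the product inside the expectation in (13) is at least $b_i(S)$. For a lucky tuple, it is at least $b_i(S)-1$.

Fix a realization of the whole interaction. Let $m$ be the law of $S$ when a round $t$ is drawn uniformly and a tuple is drawn from $\mu_t$. Put $X_i=\sum_Sm(S)b_i(S)$. By (13), the total loss of client $i$ is at least $T(X_i-h)$.

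**Most clients have a large loss.** Sets from different phases are disjoint. Two independent draws from $m$ come from the same phase with probability at most $2/J$. Since $b_i(S)b_i(S')=b_i(S\cup S')$, Lemma 7 gives
$$\frac1N\sum_iX_i\ge\nu^K-\zeta,\qquad\frac1N\sum_iX_i^2\le\nu^{2K}+\frac{2\nu^K}J+\zeta.$$
Therefore
$$\frac1N\sum_i(X_i-\nu^K)^2\le\frac{2\rho^K}J+3\zeta\le\frac{\tau^2g}2.$$
By Chebyshev's inequality, at most $gN/2$ clients have $X_i<\nu^K-\tau$.

Lemma 7 also shows that at least $(1-\nu-\zeta)N\ge(\delta+g/2)N$ clients have $b_i(\theta^*)=0$. For these clients, $\theta^*$ has zero loss in every round. Hence at least $\delta N$ clients satisfy $R_i(\theta^*)\ge T(\rho^K-2\tau-h)$. Taking expectations gives
$$\mathbb E\,\mathcal Q_\delta\ge T(\rho^K-3\tau)=(1-\varepsilon)\rho^KT.$$

**Coalition regret.** If $K\le1/\delta$, the claim follows from $\mathcal C_\delta\ge\mathcal Q_\delta$. Otherwise $K\ge2$. Put $N'=\lfloor\rho N/(1-1/K)\rfloor\le N$. Apply the construction to $N'$ clients with $1/K$ in place of $\delta$ and $\varepsilon/2$ in place of $\varepsilon$. Give the remaining clients zero loss on every model.

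Let $A$ consist of these remaining clients together with the $\lceil N'/K\rceil$ clients among the first $N'$ that have the largest regret against $\theta^*$. Then $\delta N\le|A|\le\delta N+2$, and the bound just proved gives
$$\mathbb E\,\mathcal C_\delta\ge\frac{N'/K}{\delta N+2}\Big(1-\frac\varepsilon2\Big)\Big(1-\frac1K\Big)^KT.$$
As $N\to\infty$, the coefficient of $T$ tends to $(1-\varepsilon/2)\kappa$. It therefore exceeds $(1-\varepsilon)\kappa$ for all sufficiently large $N$, which completes the proof of Theorem 2. ∎
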